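\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cauchy}{\mathrm{Cauchy}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Correlation-Free Averages and Cauchy Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pillai and Meng proved that, for independent $X,Y\sim\mathrm N(0,\Sigma)$, every convex combination of the ratios $X_j/Y_j$ is standard Cauchy, whatever the correlations. Which other functions can take the place of $x/y$? In this note we find all measurable $g:\R^d\to\R$ for which the law of
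\[
Z=\sum_{j=1}^m w_j\,g\big(X_j^{(1)},\dots,X_j^{(d)}\big)
\]
is free of $\Sigma$, where $X^{(1)},\dots,X^{(d)}\sim\mathrm N(0,\Sigma)$ are independent. After an affine normalization, they are the constants and the functions for which $(1+ig)/(1-ig)$ has a one-sided Fourier series along some torus of rotations. Two further results follow. A non-degenerate vector-valued $g$ with this property has at most $d-1$ components, and this is sharp. If the $d$ vectors may also be correlated with one another, only Letac's functions of a single ratio of linear forms remain.
\end{abstract}
\maketitle

\section{Introduction}
Let $\Sigma$ be an $m\times m$ correlation matrix, and let $\vec w=(w_1,\dots,w_m)$ have non-negative entries with sum one. For independent $X,Y\sim\mathrm N(0,\Sigma)$, Drton and Xiao \cite{DX} conjectured, and Pillai and Meng \cite{PM} proved, that
\begin{equation}\label{eq:PM}
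\sum_{j=1}^m w_j\frac{X_j}{Y_j}\sim\Cauchy(0,1).
\end{equation}
The proof rotates all the pairs $(X_j,Y_j)$ by a common angle. Pillai \cite{P} used this rotation to extend \eqref{eq:PM} to many other laws of $(X,Y)$, and Liu and Wang \cite{LW} used it to let the weights depend on the data. Here we keep the Gaussian law and vary the function $x/y$.

Fix $d\ge1$ and let $X^{(1)},\dots,X^{(d)}\sim\mathrm N(0,\Sigma)$ be independent. Each of the vectors $G_j=(X_j^{(1)},\dots,X_j^{(d)})$ has the standard Gaussian law $\gamma$ on $\R^d$. Call a Borel function $g$ on $\R^d$ \emph{correlation-free} if, for every $m$ and $\vec w$, the law of
\begin{equation}\label{eq:Z}
Z=\sum_{j=1}^m w_j\,g(G_j)
\end{equation}
does not depend on $\Sigma$. Functions that agree almost everywhere are identified. Our question is: \emph{which functions are correlation-free?}

The marginal law does not decide the matter. Xu, Cohen, Davis and Samorodnitsky \cite{XCDS} showed that $x/|y|$ fails, and called for the extent of \eqref{eq:PM} to be clarified. The nearest classification we know of is Letac's \cite{L}, which describes the functions of one variable that preserve the Cauchy family.

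The main result, Theorem \ref{thm:main}, answers the question for every $d$, with no regularity assumption. It says that commuting rotations always lie behind an identity like \eqref{eq:PM}. For $d=1$ there is no non-constant example. For $d=2,3$ every example is a mixture of shifted tangents on each circle about one centre or axis. For $d\ge4$ there is a continuum of different types. Section \ref{sec:vec} finds the largest possible dimension of a correlation-free vector, and Section \ref{sec:ratio} identifies the extra invariance that singles out ratios.

The main tool is invariant theory. Assaad \cite{A} passes from correlated Gaussian moments to tensor contractions along graphs, as we do, in order to recover a real polynomial up to an orthogonal map. Our tensors are complex, so all their contractions can vanish although they are not zero. Such tensors are the vanishing signatures of counting complexity; see \cite{CGW} for the symmetric ones with $d=2$, and \cite{CY} for their description by orbit closures. An infinite-dimensional Hilbert--Mumford criterion in another setting, that of spherical orbits, is due to Gichev \cite{G}.

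\section{One-sided Fourier Series and Cauchy}
We write $\Cauchy(a,b)$ for the law with characteristic function $e^{iat-b|t|}$, $b>0$. The \emph{Cayley transform} of a real function $g$ is
\[
\zeta=\frac{1+ig}{1-ig},\qquad\text{so that}\qquad g=i\,\frac{1-\zeta}{1+\zeta}.
\]
In polar coordinates the ratio $x_2/x_1$ is $\tan\theta$, and its Cayley transform is $e^{2i\theta}$. The feature that matters is that this function has only positive frequencies.

To say the same in $\R^d$, let $k=\lfloor d/2\rfloor$ and let $Q=(e_1,\dots,e_d)\in O(d)$ be an orthonormal basis. For $\theta\in\mathbb T^k$, let $R_\theta$ rotate the plane of $e_{2l-1},e_{2l}$ by $\theta_l$ for each $l\le k$, fixing $e_d$ if $d$ is odd. With $d\theta$ the uniform probability measure, the operators
\[
(\Pi_nf)(x)=\int_{\mathbb T^k}f(R_\theta x)e^{-in\cdot\theta}\,d\theta,\qquad n\in\mathbb Z^k,
\]
are mutually orthogonal projections of $L^2(\gamma)$ whose sum is the identity.

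A \emph{half-lattice} is a set $P\subset\mathbb Z^k$, closed under addition, such that $\mathbb Z^k$ is the disjoint union of $P$, $\{0\}$ and $-P$. This notion of positive frequency is that of Helson and Lowdenslager \cite{HL}. Define
\[
H(Q,P)=\{f\in L^2(\gamma):\ \Pi_nf=0\text{ for all }n\notin P\}.
\]
Thus $f\in H(Q,P)$ means that $\theta\mapsto f(R_\theta x)$ has its frequencies in $P$ for almost every $x$. If $d=1$, then $P$ is empty and $H(Q,P)=\{0\}$.

For bounded $f$ and $\epsilon>0$, put $f^\epsilon(u)=\int f(u+\epsilon y)\,\gamma(dy)$. This Gaussian convolution determines $f$, and it extends to an entire function with
\begin{equation}\label{eq:entire}
|f^\epsilon(u)|\le\|f\|_\infty\exp\{|\operatorname{Im}u|^2/2\epsilon^2\}.
\end{equation}

\begin{lemma}\label{lem:H}
\textup{(i)} $H(Q,P)$ is a closed subspace of functions of mean zero. It contains the product of any two of its bounded elements.

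\textup{(ii)} A bounded $f$ lies in $H(Q,P)$ if and only if all Taylor polynomials of $f^\epsilon$ at $0$ do.

\textup{(iii)} If each finite subset of a family $\mathcal F\subset L^2(\gamma)$ lies in some $H(Q,P)$, then so does $\mathcal F$.
\end{lemma}

\begin{proof}
Part (i) holds because $0\notin P$ and $P+P\subset P$. Part (ii) holds because $\Pi_n$ commutes with $f\mapsto f^\epsilon$ and with Taylor truncation at $0$.

The half-lattices form a closed subset of $\{0,1\}^{\mathbb Z^k}$, so the pairs $(Q,P)$ form a compact metrizable space. For (iii) it suffices to show that $\{(Q,P):f\in H(Q,P)\}$ is closed for each $f$. Let pairs $(Q_r,P_r)$ in this set converge to $(Q,P)$, and let $n\notin P$. Then $n\notin P_r$ for large $r$. Since $O(d)$ acts strongly continuously on $L^2(\gamma)$, the function $\Pi_nf$ depends continuously on the basis, and so it vanishes for $Q$.
\end{proof}

Let $V_N$ be the space of complex polynomials of degree at most $N$ in $d$ variables, with the norm of $L^2(\gamma)$. Complex matrices act on it by $v\mapsto v\circ L$. For $F$ analytic near $0$ and a graph $\Gamma$ on $\{1,\dots,m\}$, $m\ge1$, with loops and multiple edges allowed, set
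\begin{equation}\label{eq:graph}
\Gamma(F)=\prod_{\text{edges }jl}(\nabla_{u_j}\cdot\nabla_{u_l})\ \prod_{j=1}^mF(u_j)\,\Big|_{u_1=\dots=u_m=0}.
\end{equation}
A loop contributes a Laplacian. We rely on two classical theorems. The first is Weyl's first fundamental theorem \cite{W}; see \cite{S} for its form in terms of graphs. The second is the Hilbert--Mumford criterion \cite{MFK}, with the one-parameter subgroup chosen compatibly with the compact group, as in \cite{GRS}.

\begin{lemma}\label{lem:inv}
\textup{(i)} Every $O(d)$-invariant polynomial function on $V_N$ that vanishes at $0$ is a linear combination of the functions $v\mapsto\Gamma(v)$.

\textup{(ii)} If every homogeneous $SO(d)$-invariant polynomial function of positive degree vanishes at $v\in V_N$, then there is a real antisymmetric matrix $A$ such that
\begin{equation}\label{eq:shrink}
v\circ e^{isA}\longrightarrow0\qquad\text{as }s\to+\infty.
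\end{equation}
\end{lemma}

The next lemma connects this criterion with half-lattices.

\begin{lemma}\label{lem:poly}
A polynomial $v$ satisfies \eqref{eq:shrink} for some $A$ if and only if it lies in some $H(Q,P)$.
\end{lemma}

\begin{proof}
The real antisymmetric matrices are those with $e^{sA}=R_{s\alpha}$ for some basis $Q$ and some $\alpha\in\R^k$. Analytic continuation in $s$ gives the finite sum
\begin{equation}\label{eq:weights}
v\circ e^{isA}=\sum_ne^{-s\,n\cdot\alpha}\,\Pi_nv.
\end{equation}
So \eqref{eq:shrink} says that $n\cdot\alpha>0$ whenever $\Pi_nv\ne0$. In that case $v\in H(Q,P)$, where $P$ consists of the $n\ne0$ for which the first non-zero entry of $(n\cdot\alpha,n_1,\dots,n_k)$ is positive.

Conversely, the convex hull of a finite subset of $P$ misses $0$. Otherwise a rational convex combination would vanish, and clearing denominators would give $0\in P$. A separating hyperplane now provides $\alpha$.
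\end{proof}

\section{Rotations from correlation-free convex combinations}
We can now state the classification.

\begin{theorem}\label{thm:main}
Let $g:\R^d\to\R$ be Borel and non-constant. The following are equivalent.
\begin{enumerate}
\item[(a)] $g$ is correlation-free.
\item[(b)] For each $m$, the law of $m^{-1}\sum_{j=1}^mg(G_j)$ is the same for all correlation matrices in some neighbourhood of the identity.
\item[(c)] For some $a\in\R$ and $b>0$, the Cayley transform of $(g-a)/b$ lies in some $H(Q,P)$.
\end{enumerate}
In this case $Z\sim\Cauchy(a,b)$. The same is true for any random vectors $G_1,\dots,G_m$, each having a density, whose joint law is unchanged when any one $R_\theta$ is applied to all of them.
\end{theorem}

\begin{proof}
Assume (c). We may take $a=0$ and $b=1$. For $t\ge0$, the function $\psi_t(q)=\exp\{-t(1-q)/(1+q)\}$ is bounded and holomorphic in the unit disc. Its power series and Lemma \ref{lem:H}(i) show that $\psi_t(\rho\zeta)-e^{-t}\in H(Q,P)$ for $0<\rho<1$. Since $\zeta\ne-1$, we may let $\rho\uparrow1$ and obtain
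\begin{equation}\label{eq:exp}
e^{itg}-e^{-t}\in H(Q,P),\qquad t\ge0.
\end{equation}
A sum of elements of $P$ is never zero. Therefore, whenever $x_1,\dots,x_m$ all avoid a certain null subset of $\R^d$,
\[
\int_{\mathbb T^k}\prod_{j=1}^me^{itw_jg(R_\theta x_j)}\,d\theta=\prod_{j=1}^me^{-tw_j}=e^{-t}.
\]
Setting $x_j=G_j$ and taking expectations gives $\E e^{itZ}=e^{-t}$ for $t\ge0$. This proves the last assertion, and hence (a), since the Gaussian law is invariant under a common rotation. Clearly (a) implies (b).

Now assume (b). Put $\varphi(t)=\int e^{itg}\,d\gamma$ and $f_t=e^{itg}-\varphi(t)$. Principal submatrices of a matrix near the identity are also near the identity. So for $\Sigma$ close enough to $I$, we have $\E\prod_{j\in J}e^{itg(G_j)}=\varphi(t)^{|J|}$ for all $J\subset\{1,\dots,m\}$. Expanding the product gives
\begin{equation}\label{eq:zero}
\E\prod_{j=1}^mf_t(G_j)=0.
\end{equation}
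In the first three steps, $t$ is fixed and $F=f_t^\epsilon$ with $\epsilon=1$.

\smallskip
\emph{Step 1: graphs without loops.} The joint density $p_\Sigma$ of $(G_1,\dots,G_m)$ satisfies Plackett's identity \cite{Pl},
\[
\frac{\partial p_\Sigma}{\partial\sigma_{jl}}=\nabla_{x_j}\cdot\nabla_{x_l}\,p_\Sigma,\qquad j<l.
\]
Let $\Gamma$ have no loops. Differentiate \eqref{eq:zero} at $\Sigma=I$, once in $\sigma_{jl}$ for each edge $jl$. This may be done under the integral, because $f_t$ is bounded. Since
\[
\prod_jF(u_j)=\int\prod_jf_t(x_j)\,p_I(x-u)\,dx
\]
and the resulting operator in $x$ has even order, we get $\Gamma(F)=0$.

\smallskip
\emph{Step 2: graphs with loops.} The variances are fixed, so loops cannot be produced by differentiation. Suppose $\Gamma$ has $\ell\ge1$ loops, at the vertices $j_1,\dots,j_\ell$, with repetitions allowed. For $\mu,\nu\in\{1,\dots,d\}^\ell$, let $M_{\mu\nu}$ be the expression \eqref{eq:graph} with the Laplacian of the $c$-th loop replaced by $\partial^2/\partial u_{j_c,\mu_c}\partial u_{j_c,\nu_c}$, for each $c$. Then $\tr M=\Gamma(F)$.

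Let $\Gamma_r$ consist of $r$ copies of $\Gamma$ without its loops, arranged cyclically, where for each $c$ the vertex $j_c$ of every copy is joined to the vertex $j_c$ of the next. Matrix multiplication gives $\tr M^r=\Gamma_r(F)$. For $r\ge2$ the graph $\Gamma_r$ has no loops, so $\tr M^r=0$. In particular all positive powers of $M^2$ have trace zero. Hence $M$ is nilpotent, and $\Gamma(F)=\tr M=0$.

\smallskip
\emph{Step 3: a torus for one $t$.} Let $F_N\in V_N$ be the Taylor polynomial of $F$ at $0$. Then $\Gamma(F_N)$ equals $\Gamma(F)$ if all vertex degrees are at most $N$, and is zero otherwise. By Lemma \ref{lem:inv}(i), every $O(d)$-invariant without constant term vanishes at $F_N$.

Let $D$ be a homogeneous $SO(d)$-invariant of positive degree, and let $D'$ be its image under a reflection. Both $D+D'$ and $DD'$ are $O(d)$-invariant, so $D(F_N)=0$. By Lemmas \ref{lem:inv}(ii) and \ref{lem:poly}, $F_N$ lies in some $H(Q,P)$. This space also contains $F_0,\dots,F_{N-1}$, since $\Pi_n$ commutes with truncation. Parts (iii) and (ii) of Lemma \ref{lem:H} now show that $f_t$ lies in some $H(Q,P)$.

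\smallskip
\emph{Step 4: one torus for all $t\ge0$.} If $f_t\in H(Q,P)$ and $r$ is a positive integer, then
\[
e^{irtg}-\varphi(t)^r=(\varphi(t)+f_t)^r-\varphi(t)^r\in H(Q,P).
\]
This function has mean zero, so $\varphi(rt)=\varphi(t)^r$ and $f_{rt}\in H(Q,P)$. Any finitely many positive rationals are integer multiples of a single one. By Lemma \ref{lem:H}(iii) and continuity in $t$, one space $H(Q,P)$ therefore contains $f_t$ for all $t\ge0$. For the same reason $\varphi(s+t)=\varphi(s)\varphi(t)$ for $s,t\ge0$.

Thus $\varphi(t)=e^{(ia-b)t}$ for $t\ge0$, and $b>0$ because $g$ is not constant. Replacing $g$ by $(g-a)/b$, we have \eqref{eq:exp}. Finally,
\[
\zeta=\frac2{1-ig}-1=2\int_0^\infty e^{-t}\big(e^{itg}-e^{-t}\big)\,dt\in H(Q,P),
\]
which is (c).
\end{proof}

\begin{remark}
The definition of correlation-free involves only Gaussian vectors with unit variances. By the last assertion of Theorem \ref{thm:main}, the identity then holds automatically for arbitrary positive variances. For $d=2$ it also holds for all the densities in Theorem 3.1 of \cite{P}. So the extension found there for the ratio is shared by every correlation-free function of two variables.
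\end{remark}

\begin{example}\label{ex:one}
For $d=1$, condition (c) is impossible, so only constants are correlation-free. In particular, no other choice of transformation can make the null law of the Cauchy combination statistic \cite{LX} exactly free of $\Sigma$. (This case also follows directly from Mehler's formula.)
\end{example}

\begin{example}\label{ex:two}
Let $d=2$ or $3$. Then $g$ is correlation-free with law $\Cauchy(0,1)$ if and only if, in some orthonormal coordinates and almost everywhere,
\begin{equation}\label{eq:tan}
g(r\cos\theta,r\sin\theta,z)=\mathrm{p.v.}\int_{\mathbb T}\tan\Big(\frac{\theta+u}2\Big)\,\mu_{r,z}(du),
\end{equation}
where each $\mu_{r,z}$ is a probability measure singular to Lebesgue measure. The variable $z$ is absent if $d=2$.

Indeed $k=1$, and after reversing the orientation if necessary, $P=\{1,2,\dots\}$. So (c) says that on almost every circle, $\zeta$ is the boundary function of a holomorphic self-map $\chi$ of the disc with $\chi(0)=0$. By Herglotz's theorem, such maps correspond to probability measures $\mu$ through
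\[
\frac{1-\chi(q)}{1+\chi(q)}=\int\frac{1-qe^{iu}}{1+qe^{iu}}\,\mu(du).
\]
The boundary values of $\chi$ have modulus one exactly when $\mu$ is singular. In that case $i$ times the right side tends almost everywhere to the principal value in \eqref{eq:tan}; see \cite{Z}.

Finitely supported measures give sums of shifted tangents of the kind found by Pitman and Williams \cite{PW}. The ratio corresponds to $\mu=\frac12(\delta_{\pi/2}+\delta_{-\pi/2})$. A reflection of the plane exchanges positive and negative frequencies, so no non-constant function on $\R^2$ that is invariant under a linear reflection is correlation-free. This includes $x/|y|$, for which \cite{XCDS} shows failure already at $m=2$.
\end{example}

\begin{example}
Take $d=4$ and
\[
g(x)=\frac{2\,(x_4/x_3-x_2/x_1)}{1+(x_2/x_1)^2}=\frac{2(\tan\theta_2-\tan\theta_1)}{1+\tan^2\theta_1}.
\]
For fixed $\theta_1$, the Cayley transform is a bounded holomorphic function of $e^{2i\theta_2}$. Its constant term is found by replacing $\tan\theta_2$ with $i$, and equals $-e^{2i\theta_1}/(2+e^{2i\theta_1})$. All frequencies thus lie in the lexicographic half-lattice $\{n_2>0\}\cup\{n_2=0,\ n_1>0\}$. Hence $Z\sim\Cauchy(0,1)$ for every $\Sigma$ and $\vec w$.
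\end{example}

\begin{remark}
For $d\ge4$ there is a continuum of half-lattices, and none of the spaces $H=H(Q,P)$ can be left out of (c). To see this, let $\theta(x)$ be the vector of polar angles of $x$. Consider the functions $\sigma(x)e^{in\cdot\theta(x)}$ on the unit sphere, where $n\in P$ and $\sigma$ is a $\pm1$-valued function invariant under all $R_\theta$. Some sequence $\zeta_1,\zeta_2,\dots$ of them spans a dense subspace of the square-integrable functions on the sphere with frequencies in $P$.

Put $\zeta(x)=\zeta_r(x/|x|)$ for $r-1<|x|\le r$. This is the Cayley transform of a correlation-free function. Membership in $H'=H(Q',P')$ is a condition on almost every sphere, so $\zeta\in H'$ implies $H\subset H'$. Both spaces meet $V_N$ in half the codimension of $\Pi_0V_N$, and polynomials are dense in both. So $H'=H$.
\end{remark}

\begin{remark}
The proof that (b) implies (c) uses arbitrarily large $m$. For $d\ge2$ we do not know whether a bounded number of summands would suffice.
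\end{remark}

\section{Vectors of Cauchy Distributions}\label{sec:vec}
The definition of correlation-free makes sense for $g:\R^d\to\R^p$. By the Cram\'er--Wold device, it says that $t\cdot g$ is correlation-free for every $t\in\R^p$. One example is $(x_1,\dots,x_{d-1})/x_d$, by \eqref{eq:PM}. Counting dimensions cannot show that this example is the largest, since a measurable function of one Gaussian variable can have any law on $\R^p$. The obstruction is topological.

\begin{theorem}\label{thm:vec}
Let $g:\R^d\to\R^p$ be Borel and correlation-free. If the law of $g(G_1)$ is not concentrated on an affine hyperplane, then $p\le d-1$.
\end{theorem}

Call $x$ a \emph{regular point} of $g$ if $g(x+\epsilon G_1)\to g(x)$ in probability as $\epsilon\to0$. Almost every point is regular, by Lebesgue's differentiation theorem applied to the arctangents of the components of $g$. The proof below uses the convexity of norms along orbits, an idea of Kempf and Ness \cite{KN}.

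\begin{proof}
For $t$ in the unit sphere $S^{p-1}$, put $f_t=e^{it\cdot g}-\int e^{it\cdot g}\,d\gamma$. By Theorem \ref{thm:main} and \eqref{eq:exp}, each $f_t$ lies in some $H(Q,P)$. Also, $t\cdot g(G_1)$ has a Cauchy law, so $|\int e^{it\cdot g}\,d\gamma|<1$. By compactness there is an $\eta>0$ such that $|f_t(x)|\ge3\eta$ for all $t$ and $x$.

Fix a regular point $x_0\ne0$. Since
\[
|f_t^\epsilon(x_0)-f_t(x_0)|\le\E\min\{2,\,|g(x_0+\epsilon G_1)-g(x_0)|\},
\]
we can fix $\epsilon$ with $|f^\epsilon_t(x_0)|\ge2\eta$ for all $t$. By \eqref{eq:entire} and Cauchy's estimates, the Taylor series of $f_t^\epsilon$ about $0$ converges at $x_0$ uniformly in $t$. So for some $N$, the Taylor polynomials $v_t\in V_N$ satisfy
\begin{equation}\label{eq:eta}
|v_t(x_0)|\ge\eta,\qquad t\in S^{p-1}.
\end{equation}
They depend continuously on $t$, and the coefficients of $v_{-t}$ are the conjugates of those of $v_t$. By Lemmas \ref{lem:H}(ii) and \ref{lem:poly}, each $v_t$ satisfies \eqref{eq:shrink} for some $A$. We need a substitute for $A$ that is continuous in $t$.

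Choose $\kappa>0$ so that $\|v\|^2<\kappa$ implies $|v(x_0)|<\eta$ for $v\in V_N$. For $L\in SO(d,\C)$, set
\[
\Phi_t(L)=\|v_t\circ L\|^2+\delta\,\tr(LL^*).
\]
By compactness, there are finitely many matrices $L=e^{iA}$ such that for every $t$ one of them gives $\|v_t\circ L\|^2<\kappa/2$. We may thus fix $\delta>0$ so small that $\inf_A\Phi_t(e^{iA})<\kappa$ for all $t$, where $A$ ranges over the real antisymmetric matrices. The matrix $iA$ is Hermitian with spectrum symmetric about $0$, so the set $\{A:\delta\,\tr e^{2iA}\le\kappa\}$ is compact. The infimum is attained in this set.

We claim that the minimizer is unique. Each element of $SO(d,\C)$ has a unique polar decomposition $e^{iB}O$, with $B$ real antisymmetric and $O\in SO(d)$, and $\Phi_t(LO)=\Phi_t(L)$. So a minimizer minimizes $\Phi_t$ over the whole group. Given two minimizers $A_0\ne A_1$, put $L=e^{iA_0}$ and write $e^{iA_1}=Le^{iB}O$. Then $B\ne0$. The function $s\mapsto\|v_t\circ Le^{isB}\|^2$ is convex, by \eqref{eq:weights} and orthogonality. If $iB$ has eigenvalues $\beta_l$ and orthonormal eigenvectors $y_l$, then
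\[
\tr(Le^{2isB}L^*)=\sum_le^{2s\beta_l}|Ly_l|^2
\]
is strictly convex in $s$. So $s\mapsto\Phi_t(Le^{isB})$ is strictly convex and is minimal at both $0$ and $1$, which is impossible.

Let $A(t)$ be the minimizer. Uniqueness and compactness make it continuous. Complex conjugation gives $\Phi_{-t}(e^{-iA})=\Phi_t(e^{iA})$, so $A(-t)=-A(t)$. By the choice of $\kappa$ we have $|v_t(e^{iA(t)}x_0)|<\eta$, and comparison with \eqref{eq:eta} shows that $A(t)x_0\ne0$. Thus $t\mapsto A(t)x_0$ is an odd continuous map without zeros from $S^{p-1}$ to $x_0^\perp\cong\R^{d-1}$. The Borsuk--Ulam theorem gives $p\le d-1$.
\end{proof}

\section{Ratios from correlated samples}\label{sec:ratio}
Finally, let the vectors $X^{(1)},\dots,X^{(d)}$ be correlated with one another, with joint covariance $\Sigma\otimes\Psi$ for a positive definite $d\times d$ matrix $\Psi$. This replaces $G_j$ by $\Psi^{1/2}G_j$ in \eqref{eq:Z}. The law of $Z$ may now depend on $\Psi$, but we still require it to be free of $\Sigma$.

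Call $h:\R\to\R$ a \emph{Letac function} if it is almost everywhere the boundary function of a holomorphic self-map of the upper half-plane. Up to sign, these are the functions that preserve the Cauchy family \cite{L}. Examples are $x$, $x-1/x$ and $\tan x$.

\begin{theorem}\label{thm:ratio}
Let $g:\R^d\to\R$ be Borel and non-constant. Then $g\circ\Psi^{1/2}$ is correlation-free for every positive definite $\Psi$ if and only if
\[
g(x)=\pm\,h\Big(\frac{\ell_1(x)}{\ell_2(x)}\Big)
\]
for a Letac function $h$ and linearly independent linear forms $\ell_1,\ell_2$.
\end{theorem}

The proof shows that the level sets of the Cauchy parameter are flat, and then uses that they cannot cross. A similar argument gives the Bernstein theorem of Baird and Wood \cite{BW} for harmonic morphisms.

\begin{proof}
Suppose $g=h(\ell_1/\ell_2)$; the sign is immaterial. In a suitable basis, $(\ell_1/\ell_2)\circ\Psi^{1/2}=c+c'\tan\theta_1$ with $c'>0$. Let $a+ib=h(c+ic')$. The Cayley transform of $(g\circ\Psi^{1/2}-a)/b$ is then a bounded holomorphic function of $e^{2i\theta_1}$ that vanishes at $0$, and Theorem \ref{thm:main} applies. We prove the converse in four steps.

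\smallskip
\emph{Step 1: homogeneity.} By Fubini's theorem, for almost every $x$ the point $\xi x$ is regular for almost every $\xi\in\R$. Fix such an $x$ and take $\Psi=xx^\top+\epsilon^2I$. The vectors $\Psi^{1/2}G_j$ have the joint law of $\xi_jx+\epsilon G_j$, where $(\xi_1,\dots,\xi_m)\sim\mathrm N(0,\Sigma)$ is independent of the $G_j$. Letting $\epsilon\to0$ shows that $\xi\mapsto g(\xi x)$ is correlation-free on $\R$. By Example \ref{ex:one} it is constant. So we may assume $g(\xi x)=g(x)$ for all $\xi\ne0$.

\smallskip
\emph{Step 2: the gradient has rank at most one.} By Theorem \ref{thm:main}, $g(\Psi^{1/2}G_1)\sim\Cauchy(a,b)$ for some $a,b$ depending on $\Psi$. Put $\tau(\Psi)=a+ib$, and let $p_\Psi$ now denote the density of $\mathrm N(0,\Psi)$. Then
\begin{equation}\label{eq:tau}
e^{is\tau}=\int e^{isg}p_\Psi\quad(s\ge0),\qquad\frac1{\tau+i}=\int\frac{p_\Psi}{g+i}.
\end{equation}
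In particular $\tau$ is real analytic. Write its derivative in the direction of a symmetric matrix $B$ as $\partial_B\tau=\tr(SB)$, with $S=S(\Psi)$ complex symmetric. Extend $\partial_B$ linearly to complex $B$. For $x,y\in\C^d$, write $\partial_{xy}$ when $B=(xy^\top+yx^\top)/2$.

We have $\partial_{xy}p_\Psi=\frac12(x\cdot\nabla)(y\cdot\nabla)p_\Psi$. By \eqref{eq:tau}, the quantity
\[
e^{-is\tau}\partial_{xy}\partial_{x'y'}e^{is\tau}=is\,\partial_{xy}\partial_{x'y'}\tau-s^2(x^\top Sy)(x'^\top Sy')
\]
is therefore symmetric in $x,y,x',y'$. This holds for all $s\ge0$, so each of the two terms is symmetric. Symmetry of the second makes all $2\times2$ minors of $S$ vanish. On the open set $U=\{S\ne0\}$ we thus have $S=zz^\top$, where $z\in\C^d$ is unique up to sign and can locally be chosen smooth.

\smallskip
\emph{Step 3: the level sets are flat.} Fix $\Psi\in U$ and let $z^\perp=\{x\in\C^d:z^\top x=0\}$. The form
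\[
\partial_{xy}\partial_{x'y'}\tau=\partial_{x'y'}\big[(z^\top x)(z^\top y)\big]
\]
vanishes at $\Psi$ when $x,y\in z^\perp$. By symmetry it also vanishes when $x,x'\in z^\perp$, which says that $\partial_{x'y'}z\in\C z$ for $x'\in z^\perp$. The matrices $x'y'^\top+y'x'^\top$ with $x'\in z^\perp$ span all complex symmetric $B$ with $z^\top Bz=0$. Hence
\begin{equation}\label{eq:line}
\partial_Bz\in\C z\quad\text{for all }B\in K_z=\{B\text{ real symmetric}:z^\top Bz=0\}.
\end{equation}
By Step 1, $\tau(c\Psi)=\tau(\Psi)$ for $c>0$, so $\Psi\in K_z$. Since $\Psi$ is positive definite, $\operatorname{Re}z$ and $\operatorname{Im}z$ are linearly independent. Let $W(\Psi)$ be the real plane they span.

The derivative $B\mapsto z^\top Bz$ therefore maps the real symmetric matrices onto $\C$. Near $\Psi$, the level set of $\tau$ is a connected manifold with tangent spaces $K_z$. By \eqref{eq:line}, the line $\C z$ is constant along it, and hence so is the tangent space. So the level set contains a relatively open piece of $K_z$. By analyticity, $\tau$ is constant on the convex set of all positive definite matrices in $K_z$.

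\smallskip
\emph{Step 4: there is only one plane.} An inner product lies in $K_z$ exactly when it makes $\operatorname{Re}z$ and $\operatorname{Im}z$ orthogonal and of equal length, that is, when it is proportional to $\Psi$ on $W(\Psi)$. Suppose $\Psi,\Psi'\in U$ and $W(\Psi)\ne W(\Psi')$. These planes share at most a line, so some inner product on $\R^d$ is proportional to $\Psi$ on the first and to $\Psi'$ on the second. Step 3 then gives $\tau(\Psi)=\tau(\Psi')$.

If $U$ is non-empty, $\tau$ takes infinitely many values on it. Given two points of $U$, we can compare each with a third at which $\tau$ has a new value. It follows that $W(\Psi)$ is one plane $W$ throughout $U$. If $U$ is empty, put $W=\{0\}$.

Let $e\in\R^d$ be orthogonal to $W$, so that $\partial_{ee}\tau=0$ everywhere. With $f=1/(g+i)$, equation \eqref{eq:tau} gives $\int f\,(e\cdot\nabla)^2p_\Psi=0$ for all $\Psi$. Let $F=f^\epsilon$ with $\epsilon=1$. Differentiating repeatedly in $\Psi$ at $I$ shows that all derivatives of even order of $(e\cdot\nabla)^2F$ vanish at $0$. Those of odd order vanish because $f$ is even. So $F$ is affine along $e$, and being bounded, it is invariant under translations along $e$. The same then holds for $f$ and $g$.

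Thus $g$ depends only on the orthogonal projection onto $W$, and $W$ is a plane because $g$ is not constant. By Step 1, $g$ is a $\pi$-periodic function of the polar angle $\theta$ in $W$. Apply Theorem \ref{thm:main} with $d=2$. Replacing $g$ by $-g$ if necessary, the Cayley transform of $(g-a)/b$ has only positive frequencies. It is then the boundary function of a holomorphic self-map of the disc in the variable $e^{2i\theta}$. Equivalently, $g=h(\tan\theta)$ for a Letac function $h$.
\end{proof}

\end{document}
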